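\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tg}{\tilde g}
\newcommand{\ddb}{\partial\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator*{\avg}{avg}

\title{On the flattest output distributions of quantum circuits\\ with one random layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how flat the output distribution of a quantum circuit can be when its last layer consists of Haar random single-qubit gates and everything before it is chosen by an adversary. Asymptotically, the adversary cannot do better than the Porter--Thomas law of a Haar random unitary. For every pure state on $n$ qubits and every fixed distribution $Q$, the following hold with probability $1-O_\epsilon(n^{-1/2})$ over the last layer:
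\begin{itemize}
\item The output distribution has total variation distance at least $1/e-\epsilon$ from $Q$. More generally, every hockey-stick divergence from $Q$ is at least its Porter--Thomas value minus $\epsilon$.
\item The more likely half of the outcomes has total probability at least $(1+\ln 2)/2-\epsilon$.
\item The output entropy is at most $n\ln 2-(1-\gamma)+\epsilon$, where $\gamma$ is Euler's constant.
\end{itemize}
All constants are optimal. In particular, we obtain the maximal Wehrl entropy of an $n$-qubit pure state up to $o(1)$. The proof rests on a complex Monge--Amp\`ere equation on the product of $n$ Bloch spheres.
\end{abstract}

\section{Introduction}

The output distribution of a random quantum circuit is not flat. For a Haar random unitary on $n$ qubits, the rescaled probabilities $2^nP(x)$ approximately follow the exponential law, known in this context as the Porter--Thomas law. This puts $P$ at total variation distance about $1/e$ from the uniform distribution. Heavy output tests detect these fluctuations \cite{AC17}. The fluctuations are also what makes learning $P$ a meaningful task, since a learner could otherwise answer ``uniform'' without seeing any data.

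For this reason, the average-case lower bounds for learning of Nietner et al.\ \cite{NIS25} depend on far from uniform estimates. They obtain the constant $1/e$ at infinite depth. At linear depth they obtain $1/150$, using approximate $8$-designs. At smaller depth they use a bound of Aaronson and Chen, which gives $1/4$ in expectation, and they point out that its proof involves only the final gate.

That last bound is of a different kind from the others, because it holds whatever the rest of the circuit does. One random gate forces an expected distance of $1/4$. With a random gate on every qubit, a product state ends up at distance close to $1$, while a Haar random state stays at $1/e$. A carefully designed state, such as an exceptionally good code state, might do better than a random one. We therefore ask:

\begin{center}
\emph{How flat can an output distribution be if only the last layer of the circuit is random?}
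\end{center}

We show that, for large $n$, no state is flatter than a Haar random one.

\subsection{Set-up}

\textbf{Random layers:} A \emph{random layer} is a unitary $V=V_1\otimes\cdots\otimes V_n$ with independent Haar random $V_i\in\SU$. An adversary chooses a pure state $\psi$ and a distribution $Q$ on $\{0,1\}^n$. Then $V$ is drawn, and we compare $Q$ with
\[
P_{V\psi}(x)=|\langle x|V|\psi\rangle|^2 .
\]

\textbf{Random circuits:} Suppose a circuit $U$ ends with a layer of Haar random gates that covers all qubits, the gates being independent of each other and of the rest of the circuit. Then $U$ and $VU$ have the same law. Bounds that hold for every $\psi$ therefore apply to all such circuits, including the brickwork circuits of \cite{NIS25} at every depth $d\ge1$.

\textbf{Measuring flatness:} For $c\geq0$, the \emph{hockey-stick divergence} is
\[
D_c(P\|Q)=\sum_x\big(P(x)-cQ(x)\big)_+=1-\sum_x\min\{P(x),cQ(x)\}.
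\]
The case $c=1$ is the total variation distance $\tv(P,Q)$. Up to an additive constant, every $f$-divergence is a positive mixture of the $D_c$. When $Q$ is the uniform distribution $\cU$, comparing all $D_c$ amounts to majorization. The Porter--Thomas value of $D_c(P\|\cU)$ is $e^{-c}$.

\subsection{Our results}

\begin{inftheorem}[see Theorem~\ref{thm:main}]\label{inf:main}
For every $\epsilon>0$, every pure state $\psi$ and every distribution $Q$, with probability $1-O_\epsilon(n^{-1/2})$ over the random layer,
\[
D_c(P_{V\psi}\|Q)\ \ge\ e^{-c}-\epsilon\qquad\text{for all }c\ge0 .
\]
For no $c$ can $e^{-c}$ be replaced by a larger constant.
\end{inftheorem}

The three statements in the abstract follow (Corollary~\ref{cor:three}). We give three further consequences.

\begin{inftheorem}[see Corollaries~\ref{cor:wehrl} and~\ref{cor:sq}]\leavevmode
\begin{enumerate}
\item \textbf{Wehrl entropy:} The largest Wehrl entropy of an $n$-qubit pure state is $n\ln2-(1-\gamma)+o(1)$.
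\item \textbf{Accessible information:} For every ensemble of pure states with maximally mixed average, some product basis reveals at least $1-\gamma-o(1)$ nats. In the worst case, global measurements do no better.
\item \textbf{Learning:} There are states $\psi$ for which learning $P_{V\psi}$ to any constant accuracy below $1/e$ takes $2^{\Omega(n)}$ statistical queries. This holds even if $\psi$ is known and the learner has to succeed on only an arbitrarily small constant fraction of layers.
\end{enumerate}
\end{inftheorem}

An auxiliary result is that every smooth divergence between $P_{V\psi}$ and $Q$ has total influence $O(\sqrt n)$ as a function of the $n$ gates, uniformly in $\psi$ and $Q$ (Lemma~\ref{lem:influence}).

\subsection{Related work}

\textbf{Far from uniform bounds:} The closest earlier result is the one-gate bound of Aaronson and Chen \cite{AC17}. To our knowledge, it was the best bound valid for arbitrary states. It gives $\E\,\tv(P_{V\psi},\cU)\geq1/4$, and hence distance at least $\epsilon$ with probability at least $1/4-\epsilon$ \cite[Section~5.2]{NIS25}. Aaronson and Chen also conjectured that the heavy outputs of deep random grid circuits have mass at least $(1+\ln2)/2-\epsilon$, except with exponentially small probability. We obtain this constant after an arbitrary circuit, with polynomially small failure probability. Distance from an arbitrary fixed $Q$ was studied in \cite{NIS25} at linear depth, with a small constant and failure probability $O(2^{-n})$.

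\textbf{Porter--Thomas statistics from designs:} Recent work controls cross-entropy scores \cite{HH26}, the law of a single output probability \cite{SH26,Hun26}, and the output entropy \cite{Hun26}. Hung \cite{Hun26} also uses the smoothing effect of a final Haar random gate. These results need the circuit as a whole to imitate moments of the Haar measure, which suitable ensembles do at logarithmic depth \cite{SHH25}. In our setting all moments of $2^nP_{V\psi}(x)$ beyond the first can be exponentially large.

\textbf{Wehrl entropy and subentropy:} Sugita \cite{Sug03} proposed the Wehrl entropy of $n$ qubits as a measure of multipartite entanglement. Xu, Yu and Zhang \cite{XYZ23} studied it numerically and compared it with the upper bound given by the maximally mixed state. Jozsa, Robb and Wootters \cite{JRW94} found the optimal lower bound on accessible information under global measurements. Versions for two parties appear in \cite{SSL05,MWW09}. Our bound has $n$ parties and asymptotically the same constant as the global one.

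\textbf{Correlation inequalities and Monge--Amp\`ere equations:} Lemma~\ref{lem:corr} is in the spirit of Harg\'e's inequality between convex and log-concave functions of a Gaussian vector \cite{Har04}, which is related to Caffarelli's contraction theorem \cite{Caf00}. Fathi \cite{Fat19} built Stein kernels from a real Monge--Amp\`ere equation, and we use the complex equation in a similar role. The equation with a large parameter was used as a regularization by Berman \cite{Ber19}. Our pointwise estimate adapts the proof of Yau's Schwarz lemma \cite{Yau78b}. The double integration by parts in Lemma~\ref{lem:influence} is borrowed from the correlation inequality for plurisubharmonic functions of Barthe and Cordero-Erausquin \cite{BC25}; see also \cite{Hua23}. The last step of Section~\ref{sec:limit} is a standard argument from reliability theory \cite{Kle82}.

\subsection{Proof overview}

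\subsubsection{Bounding the expectation}

Let $X=2^nP_{V\psi}(0^n)$, and let $X_{[k]}$ be the same quantity for the string whose first $k$ bits are flipped. The gate on the first qubit alone gives the identity
\[
\E\big[\mathbf 1_{X\le a}X_{[1]}\big]=\E\min\{X,a\}.
\]
If $X$ and $X_{[1]}$ were independent, this would be a differential equation whose solution is the exponential law. If they are positively correlated, it becomes a differential inequality, which says that $X$ is more spread out than an exponential variable.

To obtain the positive correlation, we order the qubits randomly and show that $\E[\mathbf 1_{X\le a}X_{[k]}]$ is asymptotically nondecreasing in $k$. For this we choose a K\"ahler metric on the product of Bloch spheres whose volume density is a smoothed version of $\mathbf 1_{X\le a}$, times a slowly varying factor. A maximum principle shows that the new metric is at least $1-o(1)$ times the round metric, in every direction. One integration by parts in the new metric then compares $k$ with $k+1$.

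\subsubsection{Bounding the failure probability}

We approximate $D_c(P_{V\psi}\|Q)$ by a smooth function of $V$ with total influence $O(\sqrt n)$. Resampling a suitable constant number of gates then hardly changes its value. The average over those gates is controlled by the bound in expectation, applied to post-measurement states.

\subsection{Discussion and future work}

The Haar measure in our result cannot be replaced by an arbitrary $3$-design. A random stabilizer state has an exactly uniform output distribution with probability above $0.41$ \cite[Appendix~D]{NIS25}. By averaging, the same holds for some fixed state followed by random single-qubit Clifford gates.

We leave three questions open.
\begin{enumerate}
\item Is the failure probability exponentially small for every state? We prove only $O(n^{-1/2})$. In this respect the linear-depth bound of \cite{NIS25} is stronger.
\item How fast is the Porter--Thomas bound approached? Our proof uses compactness once and gives no explicit dependence on $\epsilon$.
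\item Is every limit law of $2^nP_{V\psi}(x)$ a scale mixture of exponential laws?
\end{enumerate}

\section{Notation and preliminaries}

\subsection{Amplitudes under a random layer}

Logarithms are natural, and $Z$ denotes an exponential random variable with mean one. We identify bit strings with sets of qubits. We write $x+y$ for the union of disjoint sets, $i$ for $\{i\}$, and $[k]$ for $\{1,\dots,k\}$.

An \emph{array} $f=(f_x)$ is a family of complex numbers indexed by the subsets of $[n]$, or by the finite subsets of $\mathbb N$. A matrix in $\SU$ acts on qubit $i$ by multiplying each vector $(f_x,f_{x+i})^{\mathsf T}$ with $i\notin x$. We put
\[
X_x=|f_x|^2,\qquad X=X_\emptyset,\qquad M_B=2^{-|B|}\sum_{x\subseteq B}X_x .
\]
The random array of a state $\psi$ is $f_x=2^{n/2}\langle x|V|\psi\rangle$. For it, $X_x=2^nP_{V\psi}(x)$, and all $X_x$ have the same law, with mean one.

For a finite set $B$, let $\E_B$ denote the Haar average over $\SU^B$ acting on a given array. The quantity $M_B$ is invariant under $\SU^B$. Moreover, $\E_BX=M_B$, and $\E_iM_B=M_{B+i}$ for $i\notin B$. A Haar random gate on qubit $i$ leaves $Y=X+X_i$ fixed, and after it
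\begin{equation}\label{eq:onequbit}
(X,X_i)=\big(uY,(1-u)Y\big)\quad\text{with $u$ uniform on $[0,1]$.}
\end{equation}
The \emph{flip} $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on qubit $i$ exchanges $X_x$ and $X_{x+i}$.

\subsection{The product of Bloch spheres}

Fix an array and a set $A$ of $N$ qubits, and let $V\in\SU^A$ act on the array. Each $X_x$ depends only on the first rows of the $V_i$, up to phases. It is therefore a smooth function on $\cM=(\mathbb{CP}^1)^A$. We equip $\cM$ with the product Fubini--Study metric $g$, so that $\E_A$ is integration against the normalized volume. A flip acts as the antipodal map of one sphere, which is an isometry.

Around the point represented by $V$ we use the holomorphic chart
\[
z\mapsto\left(\frac1{\sqrt{1+|z_i|^2}}\begin{pmatrix}1&z_i\\-\bar z_i&1\end{pmatrix}V_i\right)_{i\in A}.
\]
Write $f$ for the array at $z=0$. In this chart, for $y$ disjoint from $A$,
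\[
g_{i\bar j}=\frac{\delta_{ij}}{(1+|z_i|^2)^2},\qquad
X_y(z)=\frac{\big|\sum_{x\subseteq A}f_{y+x}\prod_{i\in x}z_i\big|^2}{\prod_{i\in A}(1+|z_i|^2)} .
\]
We do all pointwise computations at $z=0$, where $g$ is the identity matrix. For smooth $\Phi$, let $L\Phi(s)=(s\Phi'(s))'$. Differentiation gives
\begin{equation}\label{eq:hess}
\partial_i\Phi(X_y)=\Phi'(X_y)f_{y+i}\bar f_y,\qquad
\partial_i\bar\partial_j\Phi(X_y)=L\Phi(X_y)\,f_{y+i}\bar f_{y+j}-\delta_{ij}X_y\Phi'(X_y).
\end{equation}

Let $\Delta_i=g^{i\bar i}\partial_i\bar\partial_i$ and $\Delta=\sum_i\Delta_i$. The operator $-\Delta_i$ has eigenvalues $l(l+1)$ for $l=0,1,\dots$. By \eqref{eq:hess}, for $i\notin B$,
\begin{equation}\label{eq:lapM}
\Delta_iM_B=2(M_{B+i}-M_B).
\end{equation}
For smooth real $F,G$, Stokes' theorem gives $\int\ddb F\wedge\ddb G\wedge\omega^{N-2}=0$, where $\omega$ is the K\"ahler form. In components, this reads
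\begin{equation}\label{eq:twice}
\E_A\sum_{i\ne j}\partial_i\bar\partial_jF\;\partial_j\bar\partial_iG=\sum_{i\neq j}\E_A[\Delta_iF\,\Delta_jG]=\sum_{i\ne j}\E_A[F\,\Delta_i\Delta_jG].
\end{equation}

\subsection{Facts from K\"ahler geometry}

From now on $\ddb F$ denotes the Hermitian matrix $(\partial_i\bar\partial_jF)$. We use one deep result.

\begin{theorem}[Aubin and Yau \cite{Aub78,Yau78a}]\label{thm:AY}
Let $(\cM,g)$ be a compact K\"ahler manifold, $F$ a smooth real function on it, and $\delta>0$. There is a smooth real function $w$ such that $\tg=g+\delta^{-1}\ddb w$ is positive definite and
\[
\det\tg=e^{w-F}\det g .
\]
\end{theorem}

The usual statement has $\delta=1$. The general case follows by applying it to $\delta g$.

We also use the following standard facts; see for example \cite{Sze14}. The metrics $g$ and $\tg$ have the same total volume. With $\tilde\Delta=\sum_{i,j}\tg^{i\bar j}\partial_i\bar\partial_j$, smooth real functions satisfy
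\begin{equation}\label{eq:parts}
\int G_1\,\tilde\Delta G_2\;d\mathrm{vol}_{\tg}=-\int\langle\partial G_2,\partial G_1\rangle_{\tg}\;d\mathrm{vol}_{\tg}.
\end{equation}
The Ricci form is $\Ric(\tg)=-\ddb\log\det\tg$, and our metric has $\Ric(g)=2g$. If $\alpha$ is a locally defined holomorphic $1$-form and $\alpha^\sharp$ is its $\tg$-dual vector, Bochner's formula gives
\begin{equation}\label{eq:bochner}
\tilde\Delta|\alpha|^2_{\tg}\ \ge\ \Ric(\tg)(\alpha^\sharp,\alpha^\sharp).
\end{equation}

\section{The Porter--Thomas bound in expectation}

This section treats $Q=\cU$ in expectation. Note that $\E D_c(P_{V\psi}\|\cU)=1-\E\min\{X,c\}$.

\begin{theorem}\label{thm:mean}
There is a sequence $\eta_n\to0$ such that, for every $n$-qubit pure state and every $c\ge0$,
\[
\E\min\{X,c\}\ \le\ 1-e^{-c}+\eta_n .
\]
\end{theorem}

\begin{remark}\label{rem:sharp}
For a Haar random state in dimension $D=2^n$ we have $\Prob[X>s]=(1-s/D)_+^{D-1}$. Hence $\E D_c(P_{V\psi}\|\cU)=(1-c/D)_+^D\le e^{-c}$. The constant $e^{-c}$ is therefore optimal, both here and in Theorem~\ref{thm:main}.
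\end{remark}

\subsection{A correlation inequality via the Monge--Amp\`ere equation}

In this subsection the array and the set $A$ of $N$ qubits are fixed, and $\E$ means $\E_A$. The important feature of the next lemma is that (i) does not depend on $N$.

\begin{lemma}\label{lem:MA}
Let $F\ge0$ be smooth on $\cM$ with $\ddb F\succeq-mg$, and let $\delta>m>0$. Take $w$ and $\tg$ from Theorem~\ref{thm:AY}. Put $\theta=\delta/(\delta-m)$ and $T=\tr(\tg^{-1}g)$. Then
\begin{enumerate}
\item[(i)] $|\alpha|^2_{\tg}\le\theta|\alpha|_g^2$ for every covector $\alpha$, and in particular $T\le\theta N$;
\item[(ii)] $w\geq0$ and $\E|\partial w|_g^2\le\delta\,\E F^2$;
\item[(iii)] $\E\big[e^{-F}(\theta N-T)\big]\le(\theta-1)N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying $-\ddb\log$ to the equation in Theorem~\ref{thm:AY} gives
\begin{equation}\label{eq:ric}
\Ric(\tg)=2g+\ddb F-\delta(\tg-g)\ \succeq\ (2-m+\delta)\,g-\delta\tg .
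\end{equation}
Let $\Lambda>0$ be the maximum of $|\alpha|_{\tg}^2/|\alpha|_g^2$ over all points and nonzero covectors. Center a chart at a maximizing point, and let $\alpha=\sum_i\alpha_i\,dz_i$ be a maximizer with $\sum_i|\alpha_i|^2=1$. At the origin, $\Lambda$ is the top eigenvalue of $\tg^{-1}$ and $\alpha$ is a corresponding eigenvector. Thus $|\alpha^\sharp|^2_g=\Lambda^2$ and $|\alpha^\sharp|_{\tg}^2=\Lambda$ there.

Extend $\alpha$ to the chart with constant coefficients. It is then holomorphic, and
\[
|\alpha|_g^2=\sum_i|\alpha_i|^2(1+|z_i|^2)^2 .
\]
The function $|\alpha|^2_{\tg}-\Lambda|\alpha|^2_g$ has a maximum at the origin. At that point, \eqref{eq:bochner} and \eqref{eq:ric} therefore give
\[
(2-m+\delta)\Lambda^2-\delta\Lambda\ \le\ \tilde\Delta|\alpha|_{\tg}^2\ \le\ \Lambda\,\tilde\Delta|\alpha|_g^2
=2\Lambda\sum_i|\alpha_i|^2\,\tg^{i\bar i}\ \le\ 2\Lambda^2 .
\]
Hence $\Lambda\le\theta$.

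(ii) At a minimum of $w$ we have $\tg\succeq g$, so $w\ge F\ge0$ there. Thus $w\geq 0$ everywhere. Next,
\[
w-F=\log\det(g^{-1}\tg)\le\tr(g^{-1}\tg)-N=\delta^{-1}\Delta w .
\]
Multiplying by $w$ and integrating gives $\E|\partial w|_g^2=-\E[w\Delta w]\le\delta\,\E[w(F-w)]\le\delta\,\E F^2$.

(iii) The volume density $\rho=e^{w-F}$ of $\tg$ has $\E\rho=1$. We have $\tilde\Delta w=\delta(N-T)$, and $\E[\rho\,\tilde\Delta w]=0$ by \eqref{eq:parts}. Hence $\E[\rho(\theta N-T)]=(\theta-1)N$. The claim follows because $\theta N-T\geq0$ and $e^{-F}\le\rho$.
\end{proof}

We apply this to a smoothed indicator of the event $X\le a$. For $a>0$ and an integer $m\geq1$, let
\[
\Phi(s)=\log\big(1+(s/a)^m\big).
\]

\begin{lemma}\label{lem:corr}
Let $F=\Phi(X)$, let $y$ be disjoint from $A$, and let $R>0$ and $N>m^3$. Then
\[
\E\left[e^{-F}\frac{X_y}{1+X_y/R}\right]\le\frac1N\sum_{i\in A}\E\big[e^{-F}X_{y+i}\big]+\frac{Rm+\sqrt{R\,\E X_y\,\E F^2}}{N^{1/3}} .
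\]
\end{lemma}

\begin{proof}
The function $s\Phi'(s)$ is nondecreasing and at most $m$. By \eqref{eq:hess}, $\ddb F\succeq-mg$. We use Lemma~\ref{lem:MA} with $\delta=N^{1/3}$.

Let $\Psi(s)=R\log(1+s/R)$. Then $0\le L\Psi\le1$ and $s\Psi'(s)^2\le R$. Put
\[
G=\Psi(X_y),\qquad \hat X=X_y\Psi'(X_y)=\frac{X_y}{1+X_y/R}\le R,\qquad S=\sum_{i\in A}X_{y+i}.
\]
By \eqref{eq:hess} and Lemma~\ref{lem:MA}(i),
\[
\tilde\Delta G\le\theta S-\hat XT,\qquad
\big|\langle\partial G,\partial w\rangle_{\tg}\big|\le\theta\sqrt{RS}\;|\partial w|_g .
\]
Equation \eqref{eq:parts} with $G_1=e^{-w}$ and $G_2=G$ reads
\[
\E\big[e^{-F}\tilde\Delta G\big]=\E\big[e^{-F}\langle\partial G,\partial w\rangle_{\tg}\big].
\]
We combine these relations, using $e^{-F}\le1$, Cauchy--Schwarz, $\E S=N\,\E X_y$ and Lemma~\ref{lem:MA}(ii). The result is
\[
\E\big[e^{-F}\hat XT\big]\le\theta\,\E\big[e^{-F}S\big]+\theta\sqrt{RN\delta\;\E X_y\;\E F^2}.
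\]
By Lemma~\ref{lem:MA}(iii), also $\E[e^{-F}\hat X(\theta N-T)]\le R(\theta-1)N$. Add the two inequalities and divide by $\theta N$. The claim follows from $(\theta-1)/\theta=mN^{-1/3}$ and $\sqrt{\delta/N}=N^{-1/3}$.
\end{proof}

\subsection{Far from uniformity via infinitely many qubits}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The difference $\E\min\{X,c\}-(1-e^{-c})$ is $1$-Lipschitz in $c$ and at most $e^{-c}$. It is therefore enough to prove the asymptotic bound for each fixed $c$. Take any sequence of states with $n\to\infty$ along which $\E\min\{X,c\}$ converges. We show that the limit is at most $1-e^{-c}$.

\emph{The limit array.} Permute the qubits of each state uniformly at random and form its random array. This does not change the law of $X$. Set $f_x=0$ for $x\not\subseteq[n]$. Since $\E X_x\le1$, the laws of the arrays are tight in the product topology. Along a subsequence they converge to the law of an infinite array $f$, with which we work from now on. This law is invariant under $\SU$ on each qubit and under finite permutations of the qubits, and $\E X\le1$. As $\min\{\cdot,c\}$ is bounded and continuous, it suffices to show $\E\min\{X,c\}\le1-e^{-c}$ for $f$.

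The variable $M_{[k]}=\E_{[k]}X$ is the conditional expectation of $X$ given the $\SU^{[k]}$-invariant events. These $\sigma$-fields decrease with $k$. By reverse martingale convergence, $M_{[k]}$ converges almost surely and in $L^1$ to a variable $M$ with $\E[X\mid M]=M$. A single-qubit gate or a finite permutation fixes $M_{[k]}$ for all large $k$, and so it fixes $M$.

\emph{Monotonicity.} Let $W$ be a measurable function of $M$ with values in $[0,1]$. Apply Lemma~\ref{lem:corr} to $f$ with $y=[k]$ and $A=\{k+1,\dots,k+N\}$. Multiply by $W$, which is invariant under $\SU^A$, and take expectations. By permutation invariance, the $N$ terms of the sum are equal. The error term has expectation $O(N^{-1/3})$, by Cauchy--Schwarz and $\E\,\Phi(X)^2<\infty$. Letting $N\to\infty$ and then $R\to\infty$ gives
\[
\E\big[We^{-\Phi(X)}X_{[k]}\big]\le\E\big[We^{-\Phi(X)}X_{[k+1]}\big].
\]
By \eqref{eq:onequbit}, $\Prob[X=a]=0$. Letting $m\to\infty$ therefore shows, by dominated convergence, that
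\[
t_k=\E\big[W\mathbf 1_{X\le a}X_{[k]}\big]
\]
is nondecreasing in $k$. Using permutation invariance again,
\begin{equation}\label{eq:poscorr}
\E\big[W\mathbf 1_{X\le a}M\big]=\lim_{k\to\infty}\E\big[W\mathbf 1_{X\le a}M_{[k]}\big]=\lim_{k\to\infty}2^{-k}\sum_{j=0}^k\binom kj t_j\ \ge\ t_1 .
\end{equation}

\emph{The differential inequality.} Average over the gate on qubit $1$. With $Y=X+X_1$, equation \eqref{eq:onequbit} gives
\[
\E_1\big[\mathbf 1_{X\le a}X_1\big]=\int_0^{\min\{a,Y\}}\Big(1-\frac sY\Big)\,ds=\E_1\min\{X,a\}.
\]
Hence $t_1=\E[W\min\{X,a\}]$. Since $W$ was arbitrary, \eqref{eq:poscorr} shows that almost surely
\[
\E[\min\{X,a\}\mid M]\le M\,\Prob[X\le a\mid M].
\]
This holds simultaneously for all rational $a>0$, and by right-continuity for all $a\geq0$.

On $\{M>0\}$, put $h(a)=M-\E[\min\{X,a\}\mid M]$. This function is Lipschitz, with $h(0)=M$ and $h'(a)=-\Prob[X>a\mid M]$ for almost every $a$. The last display says that $h\ge-Mh'$. Thus $e^{a/M}h(a)$ is nondecreasing, and $h(c)\ge Me^{-c/M}$. Equivalently,
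\[
\E[\min\{X,c\}\mid M]\le J(M,c),\qquad\text{where }J(v,c)=\E\min\{vZ,c\}=v\big(1-e^{-c/v}\big).
\]
This also holds on $\{M=0\}$, where $X=0$ almost surely. The function $J$ is jointly concave and nondecreasing in $v$, and $\E M\le1$. Jensen's inequality gives $\E\min\{X,c\}\le J(1,c)=1-e^{-c}$.
\end{proof}

\section{Far from any fixed distribution}

We now pass from expectations to typical layers, and from $\cU$ to an arbitrary $Q$.

\begin{theorem}[Formal version of Informal Theorem~\ref{inf:main}]\label{thm:main}
For every $\epsilon>0$ there is a constant $K_\epsilon$ with the following property. For every $n$, every $n$-qubit pure state $\psi$ and every distribution $Q$ on $\{0,1\}^n$,
\[
\Prob_V\Big[D_c(P_{V\psi}\|Q)\ge e^{-c}-\epsilon\ \text{ for all }c\ge0\Big]\ \ge\ 1-\frac{K_\epsilon}{\sqrt n}.
\]
\end{theorem}

In this section $f$ is the random array of $\psi$, and $q_x=2^nQ(x)$. For a smooth function $\chi:[0,\infty)\to\mathbb R$ that is constant for large arguments, define
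\[
H(V)=2^{-n}\sum_x q_x\,\chi(X_x/q_x).
\]
Here and below, terms with $q_x=0$ are taken to be zero.

\subsection{Bounding the total influence}

We regard $H$ as a function on $(\mathbb{CP}^1)^n$ and put $\mathrm{Inf}_i(H)=-\E[H\Delta_iH]=\E|\partial_iH|^2$. The spectral gap of the $\Delta_i$ gives, for every $B\subseteq[n]$,
\begin{equation}\label{eq:poincare}
\E(H-\E_BH)^2\le\sum_{i\in B}\mathrm{Inf}_i(H).
\end{equation}

\begin{lemma}\label{lem:influence}
Let $n\ge2$, and let $\kappa$ be an upper bound for $|\chi'(s)|$ and for $\sqrt s\,(1+s)|\chi'(s)|$. Then, for all $\psi$ and $Q$,
\[
\sum_{i=1}^n\mathrm{Inf}_i(H)\le6\kappa^2\sqrt n .
\]
\end{lemma}

\begin{proof}
Fix a set $B\subseteq[n]$ whose complement $A$ has size $N\geq2$. For $x,y\subseteq B$ and $q>0$, define
\[
\Gamma_{x,y}=\sum_{i\in A}f_{x+i}\bar f_{y+i},\qquad
\ell_q(s)=\frac q{(q+s)^2},\qquad
I_B(q)=\avg_{y\subseteq B}\E\big[\ell_q(X)\,|\Gamma_{\emptyset,y}|^2\big].
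\]

\emph{Reduction to $I_B$.} For $r\subseteq A$, let $H_r=\avg_{x\subseteq B}q_{x+r}\,\chi(X_x/q_{x+r})$. Then $H$ is the average over $r$ of $H_r$ composed with the flips on $r$. Influences are convex and invariant under flips, so
\[
\sum_{i\in A}\mathrm{Inf}_i(H)\le\avg_{r\subseteq A}\sum_{i\in A}\mathrm{Inf}_i(H_r).
\]
By \eqref{eq:hess},
\[
\sum_{i\in A}|\partial_iH_r|^2=\avg_{x,y\subseteq B}\chi'\Big(\frac{X_x}{q_{x+r}}\Big)\chi'\Big(\frac{X_y}{q_{y+r}}\Big)\,\bar f_xf_y\,\Gamma_{x,y}.
\]
For the factors indexed by $x$, we use $|\chi'(s/q)|\sqrt s\le\kappa q\sqrt{\ell_q(s)}$. For those indexed by $y$, we use $|\chi'|\le\kappa$ and Cauchy--Schwarz with $\E X_y=1$. Flipping the qubits in $x$ shows that $\avg_y\E[\ell_q(X_x)|\Gamma_{x,y}|^2]=I_B(q)$. After averaging over $x$ and $r$ we obtain
\begin{equation}\label{eq:infred}
\frac1N\sum_{i\in A}\mathrm{Inf}_i(H)\le\kappa^2\avg_{x\subseteq[n]}q_x\sqrt{I_B(q_x)/N^2}.
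\end{equation}

\emph{$I_B$ is a second difference.} Fix $q>0$ and let $F=\log(q+X)$. Note that $L\log(q+\cdot)=\ell_q$. Expand $|\Gamma_{\emptyset,y}|^2$ as a sum over $i,j\in A$. By \eqref{eq:hess}, the terms with $i\ne j$ form the left side of \eqref{eq:twice} with $G=M_B$. Hence
\[
I_B(q)=\sum_{i\ne j}\E[F\,\Delta_i\Delta_jM_B]+\sum_{i\in A}\E\Big[\ell_q(X)X_i\avg_{y\subseteq B}X_{y+i}\Big].
\]
In the second sum, $\avg_yX_{y+i}\le2M_{B+i}$, and $M_{B+i}$ does not depend on the gate $V_i$. By \eqref{eq:onequbit}, $\E_i[\ell_q(X)X_i]\le\int_0^\infty\ell_q=1$. So each term of that sum is at most $2$. In the first sum, \eqref{eq:lapM} gives
\[
\Delta_i\Delta_jM_B=4\,(M_{B+i+j}-M_{B+i}-M_{B+j}+M_B).
\]
Put $s_b=\avg_{|B|=b}\E[FM_B]$. With $N=n-b$, we conclude that
\begin{equation}\label{eq:second}
\avg_{|B|=b}\frac{I_B(q)}{N(N-1)}\le4(s_{b+2}-2s_{b+1}+s_b)+\frac2{N-1}.
\end{equation}

\emph{First differences are bounded.} Let $i\notin B$ and $Y=X+X_i$. Since $\E_i[M_{B+i}-M_B]=0$ and $Y$ does not depend on $V_i$,
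\[
\E\big[F\,(M_{B+i}-M_B)\big]=\E\Big[\log\frac{q+X}{q+Y}\;(M_{B+i}-M_B)\Big].
\]
We have $|M_{B+i}-M_B|\le M_{B+i}$. In the notation of \eqref{eq:onequbit}, the logarithm has absolute value at most $\log(1/u)$, whose mean is one. Hence $|s_{b+1}-s_b|\le1$.

\emph{Telescoping.} Draw $b$ uniformly from $\{0,\dots,\lfloor n/2\rfloor-1\}$, and then $B$ uniformly among the sets of size $b$. Over this range, the first terms on the right of \eqref{eq:second} sum to at most $8$. The second terms sum to at most $2$. For every $q$, the average of $I_B(q)/N^2$ is therefore at most $10/\lfloor n/2\rfloor\le30/n$.

Finally, average \eqref{eq:infred} over $B$. The left side becomes $\frac1n\sum_i\mathrm{Inf}_i(H)$. By Jensen's inequality and $\avg_xq_x=1$, the right side is at most $\kappa^2\sqrt{30/n}$.
\end{proof}

\subsection{From expectation to high probability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
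It suffices to prove the statement with $4\epsilon$ in place of $\epsilon$, for $0<\epsilon<1$. By Theorem~\ref{thm:mean}, choose $n_0\geq2$ with $\eta_{n_0}\le\epsilon$. By taking $K_\epsilon\ge\sqrt{n_0}$, we may assume $n\ge n_0$.

Fix $c\ge0$. Choose a smooth, eventually constant $\chi$ with $\min\{s,c\}\le\chi(s)\le\min\{s,c\}+\epsilon$. Then
\[
D_c(P_{V\psi}\|Q)\ge1-H .
\]
Let $B$ consist of the $n_0$ qubits of smallest influence. By \eqref{eq:poincare} and Lemma~\ref{lem:influence},
\begin{equation}\label{eq:close}
\E(H-\E_BH)^2\le\frac{6\kappa^2n_0}{\sqrt n}.
\end{equation}

Fix the gates outside $B$ and put $v_x=\E_BX_x$, so that $\avg_xv_x=1$. If $v_x>0$, then $X_x/v_x$ is a rescaled output probability of an $n_0$-qubit pure state under a random layer. That state is the one left on $B$ when the other qubits give the outcome $x\setminus B$. Theorem~\ref{thm:mean} thus gives
\[
\E_B\min\{X_x,cq_x\}\le J(v_x,cq_x)+\epsilon v_x,
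\]
which also holds if $v_x=0$. Averaging over $x$ and using the concavity of $J$, we find
\[
\E_BH\le J(1,c)+2\epsilon=1-e^{-c}+2\epsilon .
\]
By \eqref{eq:close} and Chebyshev's inequality,
\[
\Prob\big[D_c(P_{V\psi}\|Q)<e^{-c}-3\epsilon\big]\le\frac{6\kappa^2n_0}{\epsilon^2\sqrt n}.
\]

Take a union bound over the multiples $c$ of $\epsilon$ in $[0,\log(1/\epsilon)+\epsilon]$. The divergence $D_c$ is nonincreasing in $c$, and $e^{-c}$ is $1$-Lipschitz. Outside the union of the bad events, we therefore have $D_c\ge e^{-c}-4\epsilon$ for all $c\le\log(1/\epsilon)$. For larger $c$ the inequality is trivial.
\end{proof}

\section{Consequences for entropy and learning}

\subsection{Heavy outputs and entropy}

\begin{corollary}\label{cor:three}
Let $\epsilon>0$. For every $\psi$ and $Q$, with probability $1-O_\epsilon(n^{-1/2})$ the distribution $P=P_{V\psi}$ has the following properties:
\begin{enumerate}
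\item[(i)] $\tv(P,Q)\ge1/e-\epsilon$.
\item[(ii)] For every $1\le j\le2^n$, the $j$ most likely outcomes have total probability at least $\lambda(1-\ln\lambda)-\epsilon$, where $\lambda=j/2^n$.
\item[(iii)] $D_{\mathrm{KL}}(P\|Q)\ge1-\gamma-\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the case $c=1$ of Theorem~\ref{thm:main}. For (ii), apply the theorem with $\cU$, and let $2^{-n}c$ be the $j$-th largest probability. The total probability in question equals $D_c(P\|\cU)+c\lambda$, and $e^{-c}+c\lambda\ge\lambda(1-\ln\lambda)$ for all $c\ge0$.

For (iii), use the identity
\[
s\ln s-s+1=\int_0^\infty\big[(s-c)_+-\mathbf 1_{c<1}(s-c)\big]\frac{dc}c .
\]
Taking $s=P(x)/Q(x)$ and $s=Z$, respectively, gives
\[
D_{\mathrm{KL}}(P\|Q)=\int_0^\infty\big[D_c(P\|Q)-(1-c)_+\big]\frac{dc}c,\qquad
1-\gamma=\int_0^\infty\big[e^{-c}-(1-c)_+\big]\frac{dc}c .
\]
Both integrands are nonnegative. Restrict to a compact subinterval of $(0,\infty)$ that captures all but $\epsilon/2$ of the second integral, and apply Theorem~\ref{thm:main} with a sufficiently small error.
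\end{proof}

We normalize the Wehrl entropy with respect to product coherent states so that the maximally mixed state has entropy $n\ln2$. It then equals the mean Shannon entropy of $P_{V\psi}$:
\[
S_W(\psi)=n\ln2-\E\,D_{\mathrm{KL}}(P_{V\psi}\|\cU).
\]

\begin{corollary}\label{cor:wehrl}
We have $\max_\psi S_W(\psi)=n\ln2-(1-\gamma)+o(1)$. Moreover, let $\{p_a,\psi_a\}$ be any ensemble of pure states with maximally mixed average. Then measuring in some product basis gives mutual information at least $1-\gamma-o(1)$ with the label $a$, uniformly over ensembles.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:three}(iii) and nonnegativity, $\E\,D_{\mathrm{KL}}(P_{V\psi}\|\cU)\ge1-\gamma-o(1)$ uniformly in $\psi$. For Haar random $\psi$, the mean entropy is $\sum_{j=2}^{2^n}1/j=n\ln2-(1-\gamma)+o(1)$ \cite{JRW94}. This proves the first claim.

For the ensemble, the outcome is uniform in every basis. The mutual information in the basis given by $V$ is therefore $\sum_ap_aD_{\mathrm{KL}}(P_{V\psi_a}\|\cU)$. Its average over $V$ is at least $1-\gamma-o(1)$.
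\end{proof}

For the Haar ensemble, no measurement yields more than $1-\gamma$ nats \cite{JRW94}. The second bound is thus optimal even in comparison with global measurements.

\subsection{Statistical query lower bounds}

A statistical query of tolerance $\tau$ returns $P[\phi]=\sum_xP(x)\phi(x)$ to within $\tau$, for a chosen $\phi:\{0,1\}^n\to[-1,1]$. Let $0<\tau\le\epsilon$. Suppose a deterministic algorithm makes $\nu$ such queries and, with probability at least $\beta$ over a random $P$, outputs a distribution within total variation distance $\epsilon$ of $P$. Then \cite[Lemma~1]{NIS25} states that
\begin{equation}\label{eq:sq}
\nu+1\ \ge\ \frac{\beta-\Prob[\tv(P,\cU)\le\epsilon+\tau]}{\max_\phi\Prob\big[|P[\phi]-\cU[\phi]|>\tau\big]} .
\end{equation}
A state is \emph{$k$-uniform} if all its $k$-qubit marginals are maximally mixed. There are $k$-uniform stabilizer states with $k=\Omega(n)$ \cite{CRSS98}.

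\begin{corollary}\label{cor:sq}
Let $\psi$ be $k$-uniform and known to the learner. Let $\xi>0$, $0<\tau\le\epsilon$ and $\epsilon+\tau<1/e-\xi$. A deterministic algorithm that $\epsilon$-learns $P_{V\psi}$ for a $\beta$ fraction of layers from $\nu$ queries of tolerance $\tau$ satisfies
\[
\nu+1\ \ge\ \Big(\beta-\frac{K_\xi}{\sqrt n}\Big)\,\tau^2\Big(\frac32\Big)^{k+1}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} bounds the numerator of \eqref{eq:sq}. For the denominator, write
\[
P_{V\psi}[\phi]-\cU[\phi]=\sum_{B\ne\emptyset}\hat\phi(B)\,\pi_B ,
\]
where $\pi_B$ is the bias of the parity on $B$ and $\sum_B\hat\phi(B)^2\le1$. For $B\ne B'$, flipping a qubit in the symmetric difference shows that $\E[\pi_B\pi_{B'}]=0$. Let $\sigma$ range over the Pauli strings with support exactly $B$, and let $\rho_B$ be the marginal of $\psi$ on $B$. Then
\[
\E\,\pi_B^2=3^{-|B|}\sum_\sigma\langle\psi|\sigma|\psi\rangle^2\le(2/3)^{|B|}\tr\rho_B^2\le(2/3)^{|B|},
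\]
and the sum vanishes for $1\le|B|\le k$. By Chebyshev's inequality, the denominator is at most $\tau^{-2}(2/3)^{k+1}$.
\end{proof}

\begin{remark}
For brickwork circuits of depth $d\ge\log n/\log(5/4)$, the denominator of \eqref{eq:sq} is $O\big(\tau^{-2}(n(4/5)^d+2^{-n})\big)$ \cite[Section~5.1]{NIS25}. Take $d=\omega(\log n)$ and inverse polynomial tolerance. Theorem~\ref{thm:main} then gives superpolynomial hardness for every constant $\epsilon<1/e$ and every $\beta=\omega(n^{-1/2})$. The bound in \cite{NIS25} for this regime requires $\epsilon<1/4$ and $\beta>3/4$.
\end{remark}

\end{document}
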